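# Offline Preference Elicitation: A Counterexample and a Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that can neither act in its environment nor observe rewards may still learn from logged trajectories and from an expert's comparisons. Sim-OPRL (Pace et al., 2025) collects such comparisons on rollouts of a learned model. Its main theorem bounds the resulting suboptimality by a transition term plus a reward term of order $\sqrt{\log(\mathcal N/\delta)/N_p}$, where $\mathcal N$ is a bracketing number of the reward class and $N_p$ is the number of queries. We show that this theorem is false as stated: no algorithm attains the bound, even with known dynamics. We also show that the published sampling rule can fail with only two transition models and three rewards. We then repair the algorithm and give a short, self-contained proof of a corrected theorem under the original assumptions. The transition term is preserved, and the reward term gains a factor $\sqrt d$, where $d$ is an eluder dimension. Our lower bound matches the corrected reward term up to a universal constant.

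## 1 Introduction

Reinforcement learning (RL) usually requires an environment to experiment in and a numerical reward. When both are missing, one can estimate the dynamics from logged data and estimate the reward by asking an expert to compare trajectories. Expert time is expensive, so the number of comparisons is the central cost.

Pace et al. (2025) formalize this problem and propose Sim-OPRL. The algorithm simulates plausibly optimal policies in a pessimistic model and queries those whose comparison is most uncertain. Their main result, Theorem 6.1, asserts that the reward error then depends on the complexity of the reward class only through its bracketing entropy.

A simpler proof of that statement cannot exist, because the statement is false. Suppose that one unknown action out of $K$ is rewarded. The class has entropy at most $\log K$, but each comparison examines only two actions, so order $K$ comparisons are needed. We therefore ask: *which guarantee does elicitation from simulated rollouts satisfy, and how directly can it be proved?*

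We make three contributions. (1) In Section 4, we **disprove the published bound for every algorithm**, and we exhibit a separate failure of the published sampling rule. (2) In Section 5, we repair the algorithm and establish a **corrected guarantee with a short proof**. The proof uses one likelihood inequality, one chain of value comparisons and one counting argument, and it imports no lemma from the RL literature. (3) We show that the corrected reward term is **optimal in the worst case**.

## 2 Related Work

Table 1 lists the closest guarantees. Our techniques are known, and we credit them below. We are not aware of an earlier refutation of the Sim-OPRL theorem.

**Offline RL.** Uehara and Sun (2022) obtain single-policy coverage guarantees by planning against the worst model in a confidence set. Zhan et al. (2024) extend this approach to a fixed preference dataset. We take from them the likelihood confidence sets and the subtraction of a reference value. The square-root likelihood ratio used to analyze such sets is classical (van de Geer, 2000; Zhang, 2006), and Liu et al. (2022) treat adaptively collected data.

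**Active preference and reward learning.** Pacchiano et al. (2021) and Chen et al. (2022) compare the most uncertain pair of plausibly optimal policies in the online setting. Our counting argument is due to Russo and Van Roy (2013). We use it with the smaller eluder dimension of Foster et al. (2021), studied by Li et al. (2022). Kong and Yang (2022) use monotonicity, as we do, to pass from cumulative to final uncertainty. Our lower bound is the standard change of measure for best-arm identification (Mannor and Tsitsiklis, 2004). Versions for comparisons appear in Saha and Gopalan (2019) and Ren et al. (2020).

**Offline preference elicitation.** The closest positive result is stated by Yang et al. (2026). For a model-free method in discounted problems, they bound expected suboptimality by an offline error plus an eluder-dimension term. Their candidate set, like ours, contains a pessimistically optimal policy for each plausible reward. Our guarantee holds with high probability in the model-based setting of Pace et al., with every query generated in a learned model.

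**Table 1: Guarantees for learning from preferences.**

| Framework | Offline | Active queries | Reward complexity besides entropy |
|---|---|---|---|
| PbOP (Chen et al., 2022) | no | yes | eluder dimension |
| FREEHAND (Zhan et al., 2024) | yes | no | concentrability |
| OPRIDE (Yang et al., 2026) | yes | yes | eluder dimension |
| Sim-OPRL (Pace et al., 2025) | yes | yes | none (refuted here) |
| Theorem 5.1 below | yes | yes | eluder dimension |

## 3 Problem Formulation

### 3.1 Preliminaries

**Markov decision process.** An episode starts at $s_0$ and makes $H$ transitions under a kernel $T$, producing a trajectory $\tau=(s_0,a_0,\dots,s_H,a_H)$. For a reward $r$, let $r(\tau)=\sum_h r(s_h,a_h)$. For a law $\mu$ on trajectories, let $\mu(r)=\mathbb E_{\tau\sim\mu}\,r(\tau)$. We write $V^\pi_{T',r}$ for the expected return of policy $\pi$ under kernel $T'$ and reward $r$. The true reward is $R$, and $\pi^*$ maximizes $V^\pi:=V^\pi_{T,R}$.

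**Data and feedback.** The dataset $\mathcal D_{\rm offline}$ consists of independent episodes of a behavioral policy. It contains $N_o$ transitions and no rewards. The learner then makes $N_p$ queries. A query is a pair $x=(\tau_1,\tau_2)$, and, given the past, its label $o\in\{0,1\}$ equals $1$ with probability $P_R(x)$, where

$$P_r(x)=\sigma\big(r(\tau_1)-r(\tau_2)\big),\qquad \sigma(t)=\frac1{1+e^{-t}}.$$

**Function classes.** The learner knows classes $\mathcal F_T$, $\mathcal F_R$ and $\Pi$ of kernels, rewards and policies. The assumptions are those of Pace et al.

**Assumption 3.1 (Realizability).** $T\in\mathcal F_T$, $R\in\mathcal F_R$ and $\pi^*\in\Pi$.

**Assumption 3.2 (Boundedness).** Every $r\in\mathcal F_R$ satisfies $0\le r(\tau)\le R_{\max}$ on all trajectories.

Set $\kappa=\sup_{|t|\le R_{\max}}1/\sigma'(t)$. As in their analysis, optimization is exact: the extrema used by the algorithms are attained. All quantities are taken to be measurable.

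**Definition 3.1 (Bracketing numbers).** A bracket $[f^-,f^+]$ is the set of functions lying pointwise between $f^-$ and $f^+$. Let $\mathcal N_R$ be the least number of brackets covering $\mathcal F_R$ with $f^+(\tau)-f^-(\tau)\le1/N_p$ for all $\tau$. Let $\mathcal N_T$ be the least number covering $\mathcal F_T$ with $\|f^+(\cdot|s,a)-f^-(\cdot|s,a)\|_1\le1/N_o$ for all $(s,a)$. Kernels are identified with densities relative to a common measure.

**Definition 3.2 (Transition concentrability).** Let $d^{\pi^*}_T$ be the average over $0\le h<H$ of the law of $(s_h,a_h)$ under $\pi^*$ and $T$. Then

$$C_T=\sup_{T'\in\mathcal F_T}\frac{\mathbb E_{(s,a)\sim d^{\pi^*}_T}\|T(\cdot|s,a)-T'(\cdot|s,a)\|_1}{\sqrt{\mathbb E_{(s,a)\sim\mathcal D_{\rm offline}}\|T(\cdot|s,a)-T'(\cdot|s,a)\|_1^2}}.$$

The denominator averages over the observed transitions, and $0/0=0$.

The next quantity does not appear in Pace et al.

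**Definition 3.3 (Eluder dimension).** Queries $x_1,\dots,x_m$ form an *$\epsilon$-eluder sequence* if there are $r_1,\dots,r_m\in\mathcal F_R$ such that, for every $i$,

$$|P_{r_i}(x_i)-P_R(x_i)|>\epsilon\qquad\text{and}\qquad\sum_{j<i}\big(P_{r_i}(x_j)-P_R(x_j)\big)^2\le\epsilon^2.$$

Let $d$ be the supremum of the lengths of these sequences over $\epsilon\ge N_p^{-1/2}$, or $1$ if that supremum is $0$.

The witnesses $r_i$ must be distinct, so $d\le|\mathcal F_R|$.

### 3.2 The Published Guarantee

Sim-OPRL keeps likelihood confidence sets $\mathcal T\subseteq\mathcal F_T$ and $\mathcal R\subseteq\mathcal F_R$. It selects one simulator through

$$(\hat T_{\rm inf},\hat R_{\rm inf})\in\arg\min_{T'\in\mathcal T,\;r\in\mathcal R}\ \max_{\pi\in\Pi}V^\pi_{T',r}.\tag{1}$$

Its candidates are the policies that are optimal in $\hat T_{\rm inf}$ for some $r\in\mathcal R$. It rolls out, in $\hat T_{\rm inf}$, the two candidates with the greatest expected preference uncertainty.

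**Claim (Pace et al., 2025, Theorem 6.1).** *There are universal constants $c_T,c_R$ such that, with suitable confidence margins, the output $\hat\pi$ of Sim-OPRL satisfies, with probability at least $1-\delta$,*

$$V^{\pi^*}-V^{\hat\pi}\le HR_{\max}C_T\sqrt{\frac{c_T}{N_o}\log\frac{H\mathcal N_T}{\delta}}+2\kappa\sqrt{\frac{c_R}{N_p}\log\frac{\mathcal N_R}{\delta}}.\tag{2}$$

## 4 Limits of Offline Preference Elicitation

There are two independent obstacles to the Claim. The first concerns the bound, and the second concerns the sampling rule.

### 4.1 A Lower Bound for Every Algorithm

The following result is proved in Appendix A.3.

**Theorem 4.1.** *Let $K\ge4$ and $\gamma\in(0,1]$. There is a problem with $H=1$, $R_{\max}=2$, $\mathcal F_T=\{T\}$ and $|\mathcal F_R|=K$, satisfying Assumptions 3.1 and 3.2, with the following property. For every $N_o$ and every learner making $N_p$ adaptive queries, some $R\in\mathcal F_R$ gives*

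$$\mathbb P\Big(V^{\pi^*}-V^{\hat\pi}\ge\frac\gamma2\Big)\ \ge\ \frac14\exp\Big(-\frac{N_p\gamma^2}{K}\Big).$$

**Corollary 4.1.** *No algorithm satisfies (2) with universal constants.*

*Proof.* Take $\gamma=1$, $N_p=K$ and $\delta=1/12$. The suboptimality is at least $1/2$ with probability at least $1/(4e)>\delta$. However, $C_T=0$, $\kappa<10$ and $\mathcal N_R\le K$. The right side of (2) is therefore at most $20\sqrt{c_R\log(12K)/K}$, which tends to $0$ as $K\to\infty$. ∎

The convention $0/0=0$ is immaterial here. For any finite value of $C_T$, a large enough $N_o$ makes the transition term negligible.

**The gap in the published proof.** Appendix A.5.2 of Pace et al. bounds the average error of *each* reward in the confidence set. It then infers the same rate for the average of the *largest* disagreement in that set. This exchanges a supremum with an average.

In the problem of Theorem 4.1, each reward favors one of $K$ actions. Suppose we compare action $j$ with action $j+1 \pmod K$, once for each $j$. Each reward disagrees with the truth on at most four queries. Yet the largest disagreement within the class is $\sigma(\gamma)-\sigma(-\gamma)$ on all $K$ queries.

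### 4.2 Sampling from a Single Pessimistic Model

Inserting a dimension factor in (2) does not rescue the published algorithm. The following is proved in Appendix A.4.

**Proposition 4.1.** *There is a problem satisfying Assumptions 3.1 and 3.2, with $H=1$, $|\mathcal F_T|=2$ and $|\mathcal F_R|=3$, for which the following holds. If queries follow the rule of Section 3.2, then for all sample sizes, all nonnegative margins and every output rule, there is a true reward for which $C_T=0$ and $\mathbb P(V^{\pi^*}-V^{\hat\pi}\ge1/4)\ge1/2$.*

The model selected by (1) is pessimistic for $\hat R_{\rm inf}$, but it may be optimistic for the true reward. It can then exclude every useful policy from the candidate set.

## 5 Preference Elicitation from Pessimistic Rollouts

We retain the principle of Sim-OPRL, which is to query the most uncertain pair of pessimistically optimal policies. Our version differs in three respects.

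1. The pessimistic model depends on the policy and the reward. This addresses Proposition 4.1.
2. A reward that leaves the confidence set does not return.
3. The output maximizes the worst-case value relative to a reference rollout. Pace et al. use this form of objective in their analysis (their Equation 3 and Appendix A.4.3), although their pseudocode uses uncertainty penalties.

**Confidence sets.** Put $\ell_T=\log(9\mathcal N_T/\delta)$ and $\ell_R=\log(9\mathcal N_R/\delta)$. Let $L(T')$ be the total log-likelihood of the offline transitions, and let $L_k(r)$ be that of the first $k$ labels. Define $\mathcal R_0=\mathcal F_R$ and

$$\mathcal T=\Big\{T'\in\mathcal F_T: L(T')\ge\sup_{\mathcal F_T}L-2\ell_T\Big\},\qquad \mathcal R_k=\Big\{r\in\mathcal R_{k-1}:L_k(r)\ge\sup_{\mathcal R_{k-1}}L_k-2\ell_R\Big\}.$$

The preference uncertainty is $u_k(x)=\sup_{r,r'\in\mathcal R_k}|P_r(x)-P_{r'}(x)|$.

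**Candidate rollouts.** For each reward $r$, choose

$$\pi_r\in\arg\max_{\pi\in\Pi}\min_{T'\in\mathcal T}V^\pi_{T',r}.$$

For each pair $r,r'$, choose a model in $\arg\min_{T'\in\mathcal T}V^{\pi_r}_{T',r'}$, and let $\mu_{r,r'}$ be the trajectory law of $\pi_r$ in that model. Ties are broken the same way in every round. Set

$$\mathcal Q_k=\{\mu_{r,r'}:r,r'\in\mathcal R_k\},\qquad W_k=\max_{\mu,\nu\in\mathcal Q_k}\mathbb E_{x\sim\mu\otimes\nu}\,u_k(x).$$

Both $\mathcal Q_k$ and $u_k$ are nonincreasing in $k$, so $1\ge W_0\ge W_1\ge\cdots$.

> **Algorithm 1: Sim-OPRL with reward-dependent pessimism.**
>
> 1. Compute $\mathcal T$ from $\mathcal D_{\rm offline}$.
> 2. For $k=1,\dots,N_p$: choose $\mu,\nu\in\mathcal Q_{k-1}$ attaining $W_{k-1}$, draw $x_k\sim\mu\otimes\nu$, query its label, and compute $\mathcal R_k$.
> 3. Choose any $\nu\in\mathcal Q_{N_p}$ and return a maximizer $\hat\pi\in\Pi$ of
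> $$\underline V(\pi)=\inf_{T'\in\mathcal T,\;r\in\mathcal R_{N_p}}\big(V^\pi_{T',r}-\nu(r)\big).$$

When $\mathcal T$ is a singleton, step 2 is the sampling rule of Pace et al., applied to the sets $\mathcal R_k$. The algorithm does not need to know $d$ or $C_T$.

### 5.1 Theoretical Guarantees

Whenever $T\in\mathcal T$ and $R\in\mathcal R_{N_p}$, the error splits as

$$V^{\pi^*}-V^{\hat\pi}\le\underbrace{V^{\pi^*}_{T,R}-\min_{T'\in\mathcal T}V^{\pi^*}_{T',R}}_{\text{transition term}}+\underbrace{\kappa W_{N_p}}_{\text{reward term}}.\tag{3}$$

Appendices A.1 and A.2 prove (3) and bound both terms, which gives our main result.

**Theorem 5.1.** *Under Assumptions 3.1 and 3.2, for every $\delta\in(0,1]$, the output of Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$V^{\pi^*}-V^{\hat\pi}\le\underbrace{HR_{\max}C_T\sqrt{\frac{8}{N_o}\log\frac{9\mathcal N_T}{\delta}}}_{\text{transition term}}+\underbrace{26\,\kappa\sqrt{\frac{d}{N_p}\log\frac{9\mathcal N_R}{\delta}}}_{\text{reward term}}.$$

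### 5.2 Discussion

**Published vs. corrected guarantee.** For $\delta\le1/2$ and $\mathcal N\ge1$, we have $\log(9\mathcal N/\delta)\le5\log(\mathcal N/\delta)$. Theorem 5.1 then gives (2) for Algorithm 1, with $c_T=40$ and $c_R=845\,d$. The qualitative conclusion of Pace et al. survives: only $\pi^*$ needs transition coverage, and no reward concentrability coefficient appears. What fails is that $c_R$ can be universal.

**Upper vs. lower bound.** In Theorem 4.1, take $\delta\le1/(64K)$, $N_p\ge K\log\frac1{8\delta}$ and $\gamma^2=\frac K{N_p}\log\frac1{8\delta}$. Then $d\le K$ and $9K/\delta\le(8\delta)^{-3}$, so $\ell_R\le3\log\frac1{8\delta}$. For every learner, some reward therefore forces

$$V^{\pi^*}-V^{\hat\pi}\ge\frac\gamma2\ge\sqrt{\frac{d\,\ell_R}{12N_p}}$$

with probability at least $2\delta$. Since $\kappa<10$ and $C_T=0$, this matches Theorem 5.1 up to a universal constant. We do not claim optimality for every class, for the dependence on $\kappa$, or for the transition term.

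**Where the proof is simpler.** The published argument needs two likelihood lemmas, one stated for independent data and the other imported from Liu et al. (2022). Here one supermartingale gives both conclusions, for both models and for all adaptive rounds. A coupling replaces the telescoping of value functions, and (3) needs no saddle point. The reward term does need an additional counting step, which supplies the factor that Theorem 4.1 shows to be necessary.

## 6 Conclusion

The main guarantee of Pace et al. (2025) cannot be proved as stated. Entropy controls the error of a fitted reward on past queries, but it does not control how many queries are needed to find a good policy. With reward-dependent pessimism and a factor $\sqrt d$, the guarantee holds by a short argument, and its reward term is optimal in the worst case. Our results concern the idealized algorithms and do not bear on the experiments of Pace et al.

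## A Theoretical Details

Appendix A.1 controls the confidence sets, and Appendix A.2 completes the proof of Theorem 5.1. Appendices A.3 and A.4 prove the two negative results.

### A.1 Likelihood and Confidence Sets

We use Ville's inequality: a nonnegative supermartingale with $Z_0=1$ satisfies $\mathbb P(\sup_kZ_k\ge t)\le1/t$ for every $t>0$.

**Lemma A.1.** *Let $\mathcal G$ be a class of conditional densities and let $p\in\mathcal G$. Suppose there are $M$ nonnegative functions $b$, each with $\int b(y|x)\,dy\le1+1/n$ for all $x$, such that every $q\in\mathcal G$ lies below one of them. Let $(x_j,y_j)_{j\le n}$ be a sequence in which $y_j\sim p(\cdot|x_j)$ given $x_j$ and all earlier pairs. Write $L_k(q)=\sum_{j\le k}\log q(y_j|x_j)$ and $\ell=\log(9M/\delta)$. With probability at least $1-\delta/3$, for all $q\in\mathcal G$ and $k\le n$,*

$$L_k(q)-L_k(p)+\frac18\sum_{j\le k}\|q(\cdot|x_j)-p(\cdot|x_j)\|_1^2\le2\ell.\tag{4}$$

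*Proof.* For each $b$, let $A_b(x)=\int\sqrt{b(y|x)p(y|x)}\,dy$ and

$$Z_k=\prod_{j\le k}\sqrt{\frac{b(y_j|x_j)}{p(y_j|x_j)}}\;e^{1-A_b(x_j)}.$$

Given $x_j$ and the past, the $j$th factor has mean $A_b(x_j)e^{1-A_b(x_j)}\le1$. Thus $Z_k$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta/3$, for all $b$ and $k$,

$$L_k(b)-L_k(p)+\sum_{j\le k}\big(2-2A_b(x_j)\big)\le2\log(3M/\delta).$$

Given $q$, choose $b\ge q$, so that $L_k(q)\le L_k(b)$. At each $x$, Cauchy–Schwarz and the triangle inequality give

$$\tfrac18\|q-p\|_1^2\le\tfrac12\|\sqrt q-\sqrt p\|_2^2\le\|\sqrt b-\sqrt q\|_2^2+\|\sqrt b-\sqrt p\|_2^2\le\tfrac1n+\Big(2+\tfrac1n-2A_b(x)\Big).$$

The last step uses $(\sqrt b-\sqrt q)^2\le b-q$. Hence the left side of (4) is at most $2\log(3M/\delta)+2\le2\ell$. ∎

Inequality (4) has two consequences. First, no log-likelihood exceeds that of $p$ by more than $2\ell$. Second, if $L_k(q)\ge L_k(p)-2\ell$, then the squared $L^1$ errors of $q$ sum to at most $32\ell$.

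**Transitions.** Apply the lemma to the $N_o$ transitions in the order observed, using the upper ends of the brackets. With probability at least $1-\delta/3$,

$$T\in\mathcal T,\qquad\mathbb E_{(s,a)\sim\mathcal D_{\rm offline}}\|T(\cdot|s,a)-T'(\cdot|s,a)\|_1^2\le\frac{32\ell_T}{N_o}\quad\text{for all }T'\in\mathcal T.\tag{5}$$

**Preferences.** For a reward bracket $[f^-,f^+]$, put

$$b(1|x)=\sigma\big(f^+(\tau_1)-f^-(\tau_2)\big),\qquad b(0|x)=\sigma\big(f^+(\tau_2)-f^-(\tau_1)\big).$$

This dominates the label law of every reward in the bracket. Its mass is at most $1+1/N_p$ because $\sigma'\le1/4$. The $L^1$ distance between the label laws of $r$ and $R$ is $2|P_r(x)-P_R(x)|$. By the lemma and induction on $k$, with probability at least $1-\delta/3$, for all $k\le N_p$,

$$R\in\mathcal R_k,\qquad\sum_{j\le k}\big(P_r(x_j)-P_R(x_j)\big)^2\le8\ell_R\quad\text{for all }r\in\mathcal R_k.\tag{6}$$

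### A.2 Suboptimality of Algorithm 1: Proof of Theorem 5.1

#### A.2.1 Suboptimality Decomposition

Suppose $T\in\mathcal T$ and $R\in\mathcal R_{N_p}$. Write $W=W_{N_p}$, and let $\nu$ be the reference law of step 3. Fix $r\in\mathcal R_{N_p}$ and put $\mu=\mu_{R,r}\in\mathcal Q_{N_p}$. By the mean value theorem,

$$r(\tau_1)-r(\tau_2)\ge R(\tau_1)-R(\tau_2)-\kappa\,u_{N_p}(\tau_1,\tau_2).$$

Integrating against $\mu\otimes\nu$ gives

$$\min_{T'\in\mathcal T}V^{\pi_R}_{T',r}-\nu(r)=\mu(r)-\nu(r)\ge\mu(R)-\nu(R)-\kappa W.$$

Since $\mu$ is the law of $\pi_R$ in a model of $\mathcal T$, the definition of $\pi_R$ gives

$$\mu(R)\ge\min_{T'\in\mathcal T}V^{\pi_R}_{T',R}\ge\min_{T'\in\mathcal T}V^{\pi^*}_{T',R}.$$

Take the infimum over $r$. As $(T,R)$ is feasible in the definition of $\underline V$, we obtain

$$V^{\hat\pi}-\nu(R)\ \ge\ \underline V(\hat\pi)\ \ge\ \underline V(\pi_R)\ \ge\ \min_{T'\in\mathcal T}V^{\pi^*}_{T',R}-\nu(R)-\kappa W.$$

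Cancelling $\nu(R)$ proves (3).

#### A.2.2 The Transition Term

This step is the simulation lemma (Kearns and Singh, 2002), proved by coupling. Fix $T'\in\mathcal T$ and run $\pi^*$ in both $T$ and $T'$. While the runs agree, use the same actions and couple the next states maximally.

The probability of first separating at transition $h$ is at most $\frac12\mathbb E\|T(\cdot|s_h,a_h)-T'(\cdot|s_h,a_h)\|_1$, with the expectation taken under $\pi^*$ and $T$. The returns agree unless the runs separate, and they always differ by at most $R_{\max}$. On the event (5), therefore,

$$V^{\pi^*}_{T,R}-V^{\pi^*}_{T',R}\le\frac{HR_{\max}}2\,\mathbb E_{d^{\pi^*}_T}\|T(\cdot|s,a)-T'(\cdot|s,a)\|_1\le HR_{\max}C_T\sqrt{\frac{8\ell_T}{N_o}}.\tag{7}$$

#### A.2.3 The Reward Term

Write $N=N_p$ and $\ell=\ell_R\ge1$. We may assume $d<\infty$. Let

$$U_k=u_{k-1}(x_k),\qquad w_k=\sup_{r\in\mathcal R_{k-1}}|P_r(x_k)-P_R(x_k)|.$$

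Both lie in $[0,1]$, and $U_k\le2w_k$.

**Few queries have large uncertainty.** Assume (6) and fix $\epsilon\in[N^{-1/2},1]$. Start with $\lfloor8\ell/\epsilon^2\rfloor+1$ empty lists, and process in increasing order the indices $k$ with $w_k>\epsilon$.

For such a $k$, choose $r\in\mathcal R_{k-1}$ with $|P_r(x_k)-P_R(x_k)|>\epsilon$. By (6), the squared errors of $r$ on all earlier queries sum to at most $8\ell$. They therefore sum to at most $\epsilon^2$ on some list. Append $x_k$ to that list.

Every list remains an $\epsilon$-eluder sequence, so its length is at most $d$. Thus

$$\#\{k:w_k>\epsilon\}\le d\Big(\frac{8\ell}{\epsilon^2}+1\Big)\le\frac{9d\ell}{\epsilon^2}.$$

For $\epsilon>1$ the count is zero. With $\epsilon_0=3\sqrt{d\ell/N}\ge N^{-1/2}$, we get

$$\sum_{k\le N}w_k=\int_0^\infty\#\{k:w_k>\epsilon\}\,\mathrm d\epsilon\le N\epsilon_0+\frac{9d\ell}{\epsilon_0}=6\sqrt{d\ell N}.\tag{8}$$

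**From observed to expected uncertainty.** This step does not use (6). By the sampling rule, $U_k$ has conditional mean $W_{k-1}$ given the offline data and the first $k-1$ rounds. Since $e^{-t}\le1-t/2$ on $[0,1]$, the conditional mean of $e^{-U_k}$ is at most $e^{-W_{k-1}/2}$. Hence

$$\mathbb E\exp\Big(\sum_{k\le N}\big(W_{k-1}/2-U_k\big)\Big)\le1.$$

By Markov's inequality and $\log(3/\delta)\le\ell$, with probability at least $1-\delta/3$,

$$\sum_{k\le N}W_{k-1}\le2\sum_{k\le N}U_k+2\ell.\tag{9}$$

**Conclusion.** The events (5), (6) and (9) hold together with probability at least $1-\delta$. Since $W_k$ is nonincreasing, (8) and (9) give

$$NW_N\le24\sqrt{d\ell N}+2\ell.$$

If $\ell\le N$, this yields $W_N\le26\sqrt{d\ell/N}$. If $\ell>N$, the same bound follows from $W_N\le1$. Substituting it and (7) into (3) proves Theorem 5.1. ∎

### A.3 Lower Bound: Proof of Theorem 4.1

**The problem.** There are two states $s_0,s_1$ and $K$ actions, and $H=1$. Every action leads to $s_1$. The behavioral policy is uniform, and $\Pi$ contains all policies. Reward $r_i$ equals $\gamma$ at $(s_0,i)$ and zero elsewhere, and $\mathcal F_R=\{r_1,\dots,r_K\}$.

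Under $r_i$, the suboptimality is $\gamma(1-\hat\pi(i|s_0))$. It is at least $\gamma/2$ on the event $E_i=\{\hat\pi(i|s_0)\le1/2\}$.

**A neglected action.** Let $\mathbb P_i$ be the law of the whole interaction under $r_i$. Let $\mathbb P_0$ be its law when all labels are fair coins. Let $M_i$ count the queries in which at least one trajectory starts with action $i$.

We have $\sum_iM_i\le2N_p$, and the events $E_i^c$ are disjoint. By averaging, some $i$ satisfies

$$\mathbb P_0(E_i^c)+\frac{\mathbb E_0M_i}{2N_p}\le\frac2K.$$

For this $i$, we have $\mathbb P_0(E_i)\ge1/2$ and $\mathbb E_0M_i\le4N_p/K$.

**Change of measure.** The offline data and the learner's internal randomness have the same law under $\mathbb P_0$ and $\mathbb P_i$. The conditional label laws differ only on queries counted by $M_i$. On each of these, their relative entropy is at most

$$\mathrm{KL}\big(\mathrm{Ber}(1/2)\,\|\,\mathrm{Ber}(\sigma(\pm\gamma))\big)=\log\cosh(\gamma/2)\le\gamma^2/8.$$

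The chain rule for relative entropy gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le N_p\gamma^2/(2K)$. Next apply the data-processing inequality to the indicator of $E_i$. Since binary entropy is at most $\log2$,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\ge\mathbb P_0(E_i)\log\frac1{\mathbb P_i(E_i)}-\log2\ge\frac12\log\frac1{4\,\mathbb P_i(E_i)}.$$

Combining the two bounds gives $\mathbb P_i(E_i)\ge\frac14e^{-N_p\gamma^2/K}$. ∎

### A.4 A Counterexample for the Sampling Rule: Proof of Proposition 4.1

**The problem.** Let $H=1$, with three actions and four absorbing states $z_1,\dots,z_4$ besides $s_0$. From $s_0$, actions $1$ and $2$ lead to $z_1$ and $z_2$. Action $3$ leads to $z_3$ under the true kernel $T$ and to $z_4$ under the other kernel $T'$.

The behavioral policy is uniform on actions $1$ and $2$. The two kernels thus have equal likelihood, and $\mathcal T=\{T,T'\}$. The class $\Pi$ contains all policies. Rewards vanish at $s_0$ and otherwise depend only on the state:

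| | $z_1$ | $z_2$ | $z_3$ | $z_4$ | optimal value in $T$ | optimal value in $T'$ |
|---|---|---|---|---|---|---|
| $r_1$ | $1/2$ | $0$ | $0$ | $1$ | $1/2$ | $1$ |
| $r_2$ | $0$ | $1/2$ | $0$ | $1$ | $1/2$ | $1$ |
| $r_3$ | $0$ | $0$ | $1$ | $1/4$ | $1$ | $1/4$ |

**No query is informative.** While all three rewards are in the confidence set, the unique minimizer in (1) is $(T',r_3)$. In $T'$, action $3$ is the unique optimal first action for each reward. Both queried trajectories therefore end in $z_4$, and the label is a fair coin under all three rewards. Their likelihoods stay equal. By induction, no reward is ever removed.

**Suboptimality.** It follows that $\hat\pi$ has the same law under $R=r_1$ and $R=r_2$. Since $\hat\pi(1|s_0)+\hat\pi(2|s_0)\le1$, some $i\in\{1,2\}$ satisfies $\mathbb P(\hat\pi(i|s_0)\le1/2)\ge1/2$. Under $R=r_i$, the suboptimality is $\frac12(1-\hat\pi(i|s_0))$, which is at least $1/4$ on this event. Finally, $\pi^*$ takes action $i$, on which the two kernels agree, so $C_T=0$. ∎
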